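\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ov}{\operatorname{ov}}

\title{Improved Bounds for Grid Scheduling\\ with Arbitrary Item Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Grid Scheduling, a known set of items with integer sizes is packed into bins of size at most $M$ that arrive online. A bin may be skipped only if no remaining item fits in it, and the cost is the total size of the bins used. For every $M$, we give a deterministic algorithm with competitive ratio at most $\frac53$. We also prove a lower bound for deterministic algorithms that tends to $1+1/\sqrt e>1.606$ as $M$ grows. The previous bounds were $\frac{13}{7}$ and $\frac54$. If distinct item sizes differ by a factor of at least $q\ge2$, the lower bound still holds and the ratio $1+1/\sqrt e+\frac1{2q}$ can be achieved. All ratios allow an additive constant that depends on $M$.
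\end{abstract}

\noindent\emph{Keywords:} Online algorithms; variable-sized bin packing; Grid Scheduling.

\section{Introduction}

An algorithm for the Grid Scheduling problem~\cite{BF10} knows all of the items from the start, but learns the sizes of the bins one at a time. It has to use, and pay the full size of, every bin that can hold one of its remaining items.

Boyar and Ellen~\cite{BE} obtained asymptotically tight bounds for the case in which the item sizes are $S$ and $2S-1$ and the maximum bin size is $M=4S-3$. Their competitive ratio depends on the proportion of small items, and its largest value is $\frac54$. For the general problem, the best bounds known to us are $\frac54$ and $\frac{13}{7}$~\cite{BF10}.

We drop the restrictions on the item sizes and on $M$. Call the item sizes \emph{$q$-separated} if any two distinct ones differ by a factor of at least $q\ge 2$. For deterministic algorithms, we prove the following bounds on the competitive ratio.
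\[
\begin{array}{lll}
\text{item sizes} & \text{lower bound, as } M\to\infty\quad & \text{upper bound, for every } M\\ \hline
\text{arbitrary integers} & 1+1/\sqrt e\approx1.6065 & 5/3\approx1.6667\\
q\text{-separated integers}\quad & 1+1/\sqrt e & 1+1/\sqrt e+1/(2q)
\end{array}
\]
These are Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:sep}. For the general problem, the gap is not closed, but it shrinks from about $0.61$ to about $0.06$. For separated sizes, the bounds meet as $q\to\infty$. We also show that the two sizes $S$ and $2S+1$ force a ratio that tends to $\frac97$ as $S\to\infty$. This disproves the conjecture in~\cite{BE} that no other pair of item sizes improves the lower bound of $\frac54$.

\medskip\noindent{\bf The Grid Scheduling Problem}\quad
Items model the memory requirements of independent jobs, and bins model processors that become idle at unpredictable times. The rule that a bin must be used reflects that work should not wait for a better processor. This rule also binds the optimal offline packing. As a result, both kinds of items are risky to keep. Keeping small items forces an algorithm to use bins that the optimal packing skips, while running out of them leaves it unable to fill the space beside large items.

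\medskip\noindent{\bf Related Work}\quad
The bounds $\frac54$ and $\frac{13}{7}$ are due to Boyar and Favrholdt~\cite{BF10}. Epstein, Favrholdt and Levin~\cite{EFL} studied a version with conflicts between items. Earlier, Zhang~\cite{Z} considered real sizes in $(0,1]$, with every bin at least as large as every item, and obtained the ratio $2$. The bound $\frac{13}{7}$ applies to his problem as well. We reduce it to $\frac53+\varepsilon$, for every $\varepsilon>0$. Our lower bounds do not apply to his problem.

Several of our tools have earlier sources. The adversary in~\cite{BE} already uses bins that only the optimal packing can fill, because only it has small items left. The way our adversary repeatedly retires the sizes that an algorithm has neglected comes from the $1-1/e$ barrier for online matching~\cite{KVV,KP}. The sizes that can go in one of our bins form an interval. Online matching with interval neighbourhoods has been studied by Feng, Tang, Wang and Wu~\cite{FTWW}. Our algorithm for separated sizes adapts the exponential discounting of Mehta, Saberi, Vazirani and Vazirani~\cite{MSVV}, and our treatment of real sizes uses linear grouping~\cite{FL}. None of our proofs depends on a result from these papers.

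\medskip\noindent{\bf Overview}\quad
Section~\ref{sec:prelim} contains definitions, and Section~\ref{sec:lower} contains the lower bounds. In Section~\ref{sec:fill}, we study the ways to fill a single bin. This leads to the $\frac53$-competitive algorithm, Hedging-Packer, in Section~\ref{sec:hedge}. The algorithm for separated sizes, Balancing-Packer, is in Section~\ref{sec:balance}. Section~\ref{sec:real} deals with real sizes, and Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BE}. Until Section~\ref{sec:real}, items and bins have sizes in $\{1,\dots,M\}$. A packing is \emph{feasible} if all items are packed, no bin is overfilled, and, after each bin has been handled, no unpacked item fits in the space left in it. Every sequence is assumed to end with enough bins of size $M$. The \emph{cost} of a packing is the total size of its nonempty bins. We write $\OPT$ for a feasible packing of minimum cost and also for its cost. The competitive ratio of an algorithm $\alg$ is the infimum of those $c$ for which there is a constant $d$ such that $\alg\le c\cdot\OPT+d$ on all inputs. The constant $d$ may depend on $M$.

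The \emph{volume} $|C|$ of a multiset $C$ of sizes is their sum. For a function $f$, let $f(C)=\sum_{x\in C}f(x)$, with multiplicity. The volume of all the items is $T$, so $T\le\OPT$. To \emph{top up} a bin is to add unpacked items until none fits. A bin is \emph{paid} if $\OPT$ uses it, and \emph{free} otherwise. Feasibility gives the following.

\begin{observation}\label{obs:free}
If a free bin has size $\beta$, then $\OPT$ packs all items of size at most $\beta$ in earlier bins.
\end{observation}

An \emph{assignment} places all items without overfilling any bin, but need not be feasible. It is \emph{charged} for a bin if it places some item that is no larger than this bin either in this bin or in a later one. The next lemma is in the spirit of the repacking lemmas of~\cite{BE}.

\begin{lemma}\label{lem:assign}
$\OPT$ is at most the total size of the bins for which any given assignment is charged.
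\end{lemma}

\begin{proof}
Go through the bins in order. Put in each bin those items assigned to it that are still unpacked, and top it up. This packing is feasible, and no item is packed later than it was assigned. Hence, the assignment is charged for every bin that this packing uses.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We start with two item sizes, where both of the risks mentioned in the introduction are easy to see.

\begin{proposition}\label{prop:two}
For $S\ge2$, item sizes $S$ and $L=2S+1$, and $M=4S+1$, every deterministic algorithm has competitive ratio at least $\frac97\cdot\frac{2S-1}{2S+1}$.
\end{proposition}

\begin{proof}
There are $6t$ small items and $4t$ large items, for an arbitrarily large $t$. The first $3t$ bins have size $L$. Suppose the algorithm puts two small items in $k$ of them and a large item in each of the others. It then has $6t-2k$ small items and $t+k$ large items left.

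\smallskip\noindent{\bf Case I}: $k\le t$.
The adversary gives $6t-2k$ bins of size $2S-1$ and then $4t$ bins of size $L$. The algorithm uses $10t-k\ge9t$ bins in all, each of size at least $2S-1$. Putting all the small items in the first $3t$ bins gives a feasible packing of cost $7tL$.

\smallskip\noindent{\bf Case II}: $k>t$.
The adversary gives $4t$ bins of size $S$ and then $t+k$ bins of size $M<2L$. The algorithm pays $3tL+(6t-2k)S+(t+k)M\ge18tS$. Another feasible packing puts large items in the first $3t$ bins, small items in the next $4t$ bins, and one large and two small items in each of the next $t$ bins. It costs $6tS+4tL\le7tL$.
\end{proof}

With many sizes, an adversary can exploit both risks in the same sequence.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ and $q\ge2$, and all sufficiently large $M$, every deterministic algorithm for Grid Scheduling has competitive ratio at least $1+1/\sqrt e-\varepsilon$, even on $q$-separated item sizes.
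\end{theorem}

\begin{proof}
Fix $0<\delta<1/8$ and let $\alpha=1-7\delta$. By increasing $q$, we may assume that it is an integer and $q\ge1/\delta$. Choose integers $h$ and $n$ with
\[
(1-\delta)^h\le\delta\qquad\text{and}\qquad 2^h(1+1/\delta)\le\delta n .
\]
The item sizes are $x_j=q^j$ for $1\le j\le n$, and $M\ge2x_n$. The items of each size have total volume $U$, where $U\ge nx_n/\delta$ is an arbitrarily large multiple of $x_n$. Total volumes and costs are measured in units of $U$. Let $r_j\in[0,1]$ be the current volume of the algorithm's unpacked items of size $x_j$.

To \emph{drain} index $j$, the adversary gives bins of size $2x_j-q^{j-1}=(2-1/q)x_j$ until $r_j=0$. Indices will be drained in increasing order. Hence, the algorithm puts exactly one item, of size $x_j$, in each of these bins.

Consider an interval $J$ of $N$ consecutive indices, and number its \emph{positions} from $1$ to $N$. For $0\le t\le N$, let $P(t)$ be the sum of $r_j-\frac12$ over the first $t$ positions, and let $D(J)=\max_tP(t)$. Then $P(t)\le t/2$ and $0\le D(J)\le N/2$.

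The adversary processes intervals recursively, starting with $\{1,\dots,n\}$ at depth $0$, and builds an assignment as it goes. Empty intervals are ignored. When it starts on $J$, all smaller indices have been drained and their items have been assigned to bins already given. No item with index in $J$ has been assigned. Let $P$ and $D=D(J)$ refer to this moment, and let $k=\lceil\delta N\rceil$. The interval is \emph{terminal} if its depth is $h$, or $N<1/\delta$, or $D\le3k$. Note that $k\le2\delta N$ if $N\ge1/\delta$.

\medskip\noindent{\bf Case I}: $J$ is terminal.

The adversary drains the indices of $J$ in order. To each drain bin of index $j$, it assigns unassigned items of $J$ that are smaller than $x_j$, largest first. By divisibility, either the bin becomes full or no such item remains. Afterwards, for each unassigned item of $J$, it gives a bin of exactly that size and assigns the item to it. The algorithm cannot use these last bins.

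Suppose that the assignment leaves space in some drain bin, and let $t$ be the last position at which this happens. The drain bins of the first $t$ positions have total size at most $2P(t)+t$. They contain all the items of the first $t-1$ positions. So, the total empty space is at most $2P(t)+1$. Therefore,
\begin{equation}\label{eq:terminal}
\text{the bins given for $J$ have total size at most } N+2D+1 .
\end{equation}

\noindent{\bf Case II}: $J$ is not terminal.

Let $t^*$ be the first position with $P(t^*)\ge D-k$. Since $D>3k$, we have $t^*>4k$. The adversary gives \emph{probe bins} of total size $k$, each as large as an item at position $t^*$. Of the algorithm's remaining items, exactly those at the first $t^*$ positions fit in them. These items have volume $P(t^*)+t^*/2>k$, so no probe bin stays empty.

If the algorithm leaves space in a probe bin, this space is a multiple of the smallest item in the bin. By feasibility, it has just run out of that size. This happens at most $n$ times, so the algorithm packs volume at least $k-nx_n/U\ge(1-\delta)k$ in the probe bins.

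Let $P'$ denote the prefix sums after the probe bins, and let $H(t)=\max_{s\le t}P'(s)$. For $t<t^*$, we have $P'(t)<D-k$. For $t\ge t^*$, we have $P'(t)\le P(t)-(1-\delta)k$. Also, $P'(t^*)\ge P(t^*)-k$. Thus,
\[
H(N)\le D-(1-\delta)k,\qquad H(t^*)\ge D-2k,\qquad H(k)\le k/2 .
\]
Divide $(k,t^*]$ into at most $N/k$ blocks of length at most $k$. On one of them, $H$ increases by at least $\frac kN(D-3k)>0$. Let $z$ be a position that maximizes $P'$ in this block. Then $k<z\le t^*$ and
\[
P'(z)-H(z-k)\ge\tfrac kN(D-3k).
\]
Split $J$ into $J_1$, consisting of the first $z-k$ positions, $J_0$, consisting of the next $k$, and $J_2$, consisting of the rest. Now $D(J_1)=H(z-k)$ and $D(J_2)\le H(N)-P'(z)$. Since $3k/N\le6\delta$,
\begin{equation}\label{eq:split}
D(J_1)+D(J_2)\le D-(1-\delta)k-\tfrac kN(D-3k)\le\tfrac{N-k}{N}D-\alpha k .
\end{equation}

The adversary assigns all the items of $J_0$ to the probe bins, which they fill exactly. Then it processes $J_1$, drains the indices of $J_0$, and processes $J_2$. The depth of $J_1$ and $J_2$ is one more than that of $J$. The bins given for $J_1$ and $J_0$ are too small for the items of $J_2$, so $D(J_2)$ is unchanged when its turn comes. The assignment is not charged for the drain bins of $J_0$, because every item that fits in one of them has been assigned to an earlier bin.

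\medskip\noindent{\bf The cost of the algorithm.}
Let $\Phi(J)=N\exp(-D/(\alpha N))$ and $\Phi(\emptyset)=0$. In Case II, convexity and~\eqref{eq:split} give
\[
\Phi(J_1)+\Phi(J_2)\ \ge\ (N-k)\exp\Big(-\frac{D}{\alpha N}+\frac{k}{N-k}\Big)\ \ge\ \Phi(J).
\]
Initially, $D=n/2$. Since $\Phi(J)\le N$, the total length $Z$ of the terminal intervals is at least $ne^{-1/(2\alpha)}$. The probe bins have total size $n-Z$, so the algorithm packs volume at least $Z$ in drain bins. Its cost is therefore at least
\[
n+(1-1/q)Z\ \ge\ n\big(1+(1-\delta)e^{-1/(2\alpha)}\big).
\]

\noindent{\bf The cost of $\OPT$.}
By Lemma~\ref{lem:assign} and~\eqref{eq:terminal}, $\OPT\le n+\sum(2D+1)$, where the sum is over the at most $2^h$ terminal intervals. Those at depth $h$ have total length at most $(1-\delta)^hn\le\delta n$ and satisfy $2D\le N$. Those with $N<1/\delta$ satisfy $2D\le1/\delta$. The others satisfy $2D\le6k\le12\delta N$. Hence,
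\[
\OPT\le n+13\delta n+2^h(1+1/\delta)\le(1+14\delta)n .
\]
Since $U$ is arbitrarily large, the competitive ratio is at least
\[
\frac{1+(1-\delta)e^{-1/(2\alpha)}}{1+14\delta}\ \rightarrow\ 1+\frac1{\sqrt e}\quad\text{as }\delta\rightarrow0 .\qedhere
\]
\end{proof}

\section{Properties of Saturated Fillings}\label{sec:fill}

In this section, we fix a bin size $b$ and a finite nonempty set $R\subseteq(0,b]$ of available sizes, which need not be integers. Let $m=\min R$. A \emph{filling} is a multiset $C$ of elements of $R$ with $|C|\le b$. Its \emph{waste} is $w(C)=b-|C|$. It is \emph{saturated} if, without exceeding $b$, one can neither add an element of $R$ nor replace an element by a larger element of $R$. A saturated filling satisfies $w(C)<m\le|C|$.

For example, let $R=\{10,20\}$ and $b=29$. The saturated fillings are $\{10,10\}$ and $\{20\}$. Both waste nearly a third of the bin, and an algorithm does not know which size will later be expensive to have. So, it should use both fillings. We show that there is always a mixture that uses each size often enough to compensate for its waste.

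We regard a filling as a set of \emph{tokens}: it contains the token $(x,i)$, for $i\ge1$, if it has at least $i$ copies of $x$. The size of a token $\tau=(x,i)$ is $x_\tau=x$. Given a probability distribution on the saturated fillings, let $p_\tau$ be the probability that the filling contains $\tau$. Fix a distribution $\mu$ that minimizes
\begin{equation}\label{eq:objective}
\sum_\tau x_\tau\big(p_\tau^2/2-p_\tau\big).
\end{equation}
We call it the \emph{hedging distribution}. It exists by compactness, and it can be chosen to depend only on the family of saturated fillings. Expectations are over a filling $C$ drawn from $\mu$. Let
\[
\bar w=\E\,w(C)\qquad\text{and}\qquad\ov(F)=\sum_{\tau\in F}p_\tau x_\tau .
\]
Thus, $\ov(F)$ is the expected volume that $C$ has in common with a filling $F$.

\begin{lemma}\label{lem:hedge}
There is a number $v\ge2\bar w$ such that $\ov(F)+w(F)\ge v$ for every saturated filling $F$, with equality if $\mu(F)>0$.
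\end{lemma}

\begin{proof}
The partial derivative of~\eqref{eq:objective} with respect to $\mu(F)$ is $\ov(F)+w(F)-b$. At a minimum, only fillings with the least partial derivative have positive probability. So, let $v$ be the least value of $\ov(F)+w(F)$. We need to show that $v\ge2\bar w$. If $b=m$, then $\bar w=0$, so assume that $b>m$.

If $\mu(C)>0$, then $v-w(C)=\ov(C)>0$. The Cauchy--Schwarz inequality gives $|C|^2\le\ov(C)\sum_{\tau\in C}x_\tau/p_\tau$. Hence,
\begin{equation}\label{eq:cs}
\frac{w(C)}{v-w(C)}\le\sum_{\tau\in C}\frac{x_\tau}{p_\tau}\cdot\frac{w(C)}{|C|^2}.
\end{equation}
For $x\in R$, let $g_x$ be the distance from $x$ to the next larger element of $R$, or to $b$ if there is none. Let $h_x=\min\{g_x,m\}$. If $C$ is saturated and contains $(x,i)$, then $w(C)\le\min\{h_x,b-ix\}$ and $|C|\ge b-h_x$. Taking expectations in~\eqref{eq:cs} gives
\[
\E\,\frac{w(C)}{v-w(C)}\le\sum_{x\in R}\frac{A_x}{(b-h_x)^2},
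\qquad\text{where } A_x=x\sum_{i=1}^{\lfloor b/x\rfloor}\min\{h_x,b-ix\}.
\]
Let $r=b-x\lfloor b/x\rfloor$. Since $h_x\le x$, we have $A_x=h_x(b-r-x)+x\min\{h_x,r\}$. If $r\ge h_x$, this equals $h_x(b-r)$. Otherwise, it equals $h_x(b-h_x)-(h_x-r)(x-h_x)$. In both cases, $A_x\le h_x(b-h_x)$. The function $w/(v-w)$ is convex for $w<v$, so
\[
\frac{\bar w}{v-\bar w}\le\sum_{x\in R}\frac{h_x}{b-h_x}\le\sum_{x\in R}\frac{g_x}{b-m}=1 .\qedhere
\]
\end{proof}

Next, we compare $\mu$ with contents $C^*$ that need not be saturated and may include sizes outside $R$. In the application, $C^*$ is what $\OPT$ puts in the bin, and $\omega(x)$ bounds the waste that an item of size $x$ can cause in a free bin.

\begin{lemma}\label{lem:compare}
Let $\omega$ be a nonnegative function on sizes, and let $C^*$ be a multiset of sizes with $|C^*|\le b$. Suppose that, for each $x\in C^*$ with $\omega(x)>0$, there are $a\in R$ and $\beta$ such that
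\[
a\le x,\qquad\omega(x)\le\min\{a,\beta-a\},\qquad\text{and}\qquad\omega(y)\ge\omega(x)\text{ for all sizes }y\in[a,\beta].
\]
Then $\omega(C^*)+2\bar w-\E\,\omega(C)\le b$.
\end{lemma}

\begin{proof}
Replace each $x\in C^*$ with $\omega(x)>0$ by the corresponding $a$, and delete the other elements. The result is a filling. Enlarge and add elements until it becomes a saturated filling $F$. For $\tau\in F$, let $u_\tau=\omega(x)$ if $\tau$ originates from $x\in C^*$, and let $u_\tau=0$ otherwise. Then $u_\tau\le x_\tau$. Let $c_\tau=p_\tau\omega(x_\tau)+x_\tau-u_\tau\ge0$. We have
\[
\E\,\omega(C)+b-\omega(C^*)\ \ge\ \Lambda:=w(F)+\sum_{\tau\in F}c_\tau ,
\]
so it suffices to show that $\Lambda\ge2\bar w$.

Call $\tau$ \emph{deficient} if $c_\tau<p_\tau x_\tau$. If $\omega(x_\tau)\ge u_\tau$, then $c_\tau\ge x_\tau-(1-p_\tau)u_\tau\ge p_\tau x_\tau$. So, a deficient token originates from $C^*$ and has been enlarged beyond its $\beta$. Then $x_\tau-u_\tau>a\ge\max\{m,u_\tau\}$, which implies that $c_\tau\ge\max\{m,x_\tau/2\}$. In particular, $p_\tau>1/2$.

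If no token is deficient, then $\Lambda\ge w(F)+\ov(F)\ge v\ge2\bar w$, by Lemma~\ref{lem:hedge}. If at least two are deficient, then $\Lambda\ge2m\ge2\bar w$.

Finally, suppose that $\tau$ is the only deficient token. Then $\Lambda\ge v-p_\tau x_\tau+m$. Let $w_1<m$ be the largest waste of a filling that contains $\tau$ and has positive probability. The equality in Lemma~\ref{lem:hedge}, applied to this filling, gives $v\ge p_\tau x_\tau+w_1$. Hence, $\Lambda\ge w_1+m$. Since $p_\tau>1/2$,
\[
\bar w\le p_\tau w_1+(1-p_\tau)m\le(w_1+m)/2\le\Lambda/2 .\qedhere
\]
\end{proof}

\section{Hedging-Packer}\label{sec:hedge}

Like the algorithm in~\cite{BE}, Hedging-Packer uses counters to keep its choices close to target proportions. Here, the targets are the hedging distributions. When a bin of size $b$ arrives, let $R$ be the set of sizes, at most $b$, of the unpacked items. The algorithm follows the first rule that applies.
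\begin{enumerate}
\item If $R$ is empty, skip the bin.
\item If some size in $R$ has fewer than $M$ unpacked items, pack one of them and top up the bin. The bin is \emph{exceptional}.
\item Otherwise, the bin is \emph{regular}. Its \emph{class} consists of $R$ and the family of saturated fillings. Suppose it is the $t$-th bin of its class, and each filling $C$ has been used $n(C)$ times for this class. Use a saturated filling that maximizes $t\mu(C)-n(C)$.
\end{enumerate}
In the last rule, there are enough items for any filling, and no unpacked item fits in the waste. So, the packing is feasible. There are at most $M^2$ exceptional bins.

\begin{lemma}\label{lem:counters}
Suppose that a class has $\nu$ saturated fillings and $0\le f(C)\le f_0$ for each of them. Then the sum of $f$ over the fillings used in its first $t$ bins is at least $t\,\E f(C)-\nu f_0$.
\end{lemma}

\begin{proof}
When a filling is chosen, the quantities $t\mu(C)-n(C)$ sum to $1$, so the largest is positive. Hence, after $t$ bins, $n(C)\le t\mu(C)+1$ for every $C$. The total excess of $n$ over $t\mu$ is thus at most $\nu$, and it equals the total shortfall.
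\end{proof}

\begin{theorem}\label{thm:upper}
For every $M$, Hedging-Packer has cost at most $\frac53\OPT+d$, where $d$ depends only on $M$.
\end{theorem}

\begin{proof}
Fix an input. A pair $(a,\beta)$ is a \emph{witness} if $\beta>4a/3$ and there is a free regular bin of size $\beta$ whose set $R$ contains $a$. Define
\[
\omega(x)=\max\big\{\min\{a,\beta-a\}:\ (a,\beta)\text{ is a witness and }a\le x\le\beta\big\},
\]
where the maximum of the empty set is $0$. Give an item of size $x$ the weight
\[
\chi(x)=\tfrac43x+\tfrac23\omega(x).
\]
Since $\omega(x)\le x$, we have $x+\omega(x)\le\chi(x)\le2x$.

Suppose that $\OPT$ puts an item of size $x$ in a bin $B$, and a witness $(a,\beta)$ attains $\omega(x)>0$. By Observation~\ref{obs:free}, $B$ precedes the free bin that produced this witness. Therefore,
\begin{equation}\label{eq:available}
\text{the algorithm has an unpacked item of size $a\le x$ when $B$ arrives.}
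\end{equation}

For a bin $B$ of size $b$, let $C_B$ and $C_B^*$ be its contents in the algorithm's packing and in $\OPT$, respectively. Let $c_B\in\{0,b\}$ be what the algorithm pays for it. Both packings contain the same items, so the cost of the algorithm is
\begin{equation}\label{eq:sum}
\sum_B\big(c_B+\chi(C^*_B)-\chi(C_B)\big).
\end{equation}
For every regular bin, replace $\chi(C_B)$ by $\E\,\chi(C)$. The numbers of classes and of fillings are bounded in terms of $M$. So, by Lemma~\ref{lem:counters}, this decreases the sum by at most a constant. An exceptional bin contributes at most $3M$. It remains to show that each other term is at most $0$ if the bin is free, and at most $5b/3$ if it is paid.

\paragraph{Case 1: The algorithm skips $B$.}
If $B$ is free, the term is $0$. Otherwise, \eqref{eq:available} implies that $\omega(C^*_B)=0$, so the term is at most $4b/3$.

\paragraph{Case 2: $B$ is regular and free.}
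We show that $\chi(C)\ge b$ for every saturated filling $C$. This is clear if $b\le4a/3$ for some $a\in C$. Otherwise, $(a,b)$ is a witness for every $a\in C$, so $\omega(a)\ge\min\{a,b-a\}$. If $\omega(a)\ge b-a$ for some $a\in C$, then $\omega(C)\ge w(C)$. If not, then $\omega(C)\ge|C|>w(C)$. In either case, $\chi(C)\ge|C|+\omega(C)\ge b$.

\paragraph{Case 3: $B$ is regular and paid.}
By~\eqref{eq:available} and the definition of $\omega$, Lemma~\ref{lem:compare} applies to $C_B^*$. Hence, the term is at most
\[
b+\tfrac43b+\tfrac23\omega(C^*_B)-\tfrac43(b-\bar w)-\tfrac23\E\,\omega(C)
=b+\tfrac23\big(\omega(C^*_B)+2\bar w-\E\,\omega(C)\big)\le\tfrac53b .\qedhere
\]
\end{proof}

\section{Balancing-Packer}\label{sec:balance}

We now show that a lower bound above $1+1/\sqrt e$ cannot come from arbitrarily well separated sizes. Let
\[
\gamma=1-e^{-1/2},\qquad\psi(y)=\max\{0,\,1-e^{y-1/2}\},\qquad\Psi(y)=\int_0^y(1-\psi(s))\,ds .
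\]
For $y\ge0$, the function $\psi$ is nonincreasing and $\psi(y)\le\gamma<1/2$. For $y\le1/2$, we have $\Psi(y)=\gamma-\psi(y)$, and for $y\ge1/2$, we have $\Psi(y)=\gamma+y-1/2$. Since $e^{s}\ge1+s$, it follows that
\begin{equation}\label{eq:Psi}
\Psi(y)+\psi(y)\ge\gamma\qquad\text{and}\qquad\Psi(y)+\tfrac12-y\ge\gamma\qquad\text{for all }y\ge0.
\end{equation}

Let $V_x$ be the initial volume of the items of size $x$. Balancing-Packer counts part of the volume it packs as \emph{progress}. Let $y_x$ be the progress so far on size $x$, divided by $V_x$. The algorithm skips bins and handles exceptional bins exactly as Hedging-Packer does. It handles a regular bin as follows.
\begin{itemize}
\item If $|R|\ge2$, use a filling $C$ that maximizes $\sum_{x\in C}x(1+\psi(y_x))$. All of its volume is progress.
\item If $R=\{x\}$, use the filling $C$ with $\lfloor b/x\rfloor$ items. Of its volume, $|C|-w(C)$ is progress and $w(C)$ is \emph{lost}.
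\end{itemize}
In both cases, $w(C)<\min R\le|C|$, so the packing is feasible.

\begin{theorem}\label{thm:sep}
For every $M$ and $q\ge2$, on $q$-separated item sizes, Balancing-Packer has cost at most $\big(1+\frac1{\sqrt e}+\frac1{2q}\big)\OPT+d$, where $d$ depends only on $M$.
\end{theorem}

\begin{proof}
We use $c_B$, $C_B$ and $C_B^*$ as before, and $O(1)$ denotes quantities bounded in terms of $M$. The \emph{gain} of a bin is $G_B=2|C_B|-c_B$. The cost of the algorithm is $2T-\sum_BG_B$, and only exceptional bins can have negative gain.

Call a size \emph{open} if the algorithm puts an item of this size in a free regular bin, and \emph{closed} otherwise. Let $Y_xV_x$ be the total progress on size $x$ made in paid bins. If $\OPT$ puts an item of open size $x$ in $B$, then, by Observation~\ref{obs:free}, $B$ precedes all free bins containing size $x$. So, $x\in R$ and $y_x\le Y_x$ when $B$ arrives.

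Let $\rho(x)=x\psi(Y_x)$ for open $x$, and $\rho(x)=-x/2$ for closed $x$. For a paid regular bin $B$, define $s_B$ as follows. Each unit of progress on size $x$ in $B$ contributes $1-\psi(y_x)$, with $y_x$ taken when $B$ arrives. Each unit of lost volume of a closed size contributes $1$. For all other bins, $s_B=0$.

We first bound $\sum_B(s_B+\rho(C_B^*))$ from below, one size at a time. The function $1-\psi$ is nondecreasing with values in $[0,1]$, each bin adds progress at most $M$, and $y_xV_x$ is at least the progress in earlier paid bins. Hence, progress on size $x$ contributes at least $V_x\Psi(Y_x)-M$. If $x$ is open, $\rho$ contributes $V_x\psi(Y_x)$. If $x$ is closed, $\rho$ contributes $-V_x/2$ and lost volume contributes $(1-Y_x)V_x-O(1)$. By~\eqref{eq:Psi},
\begin{equation}\label{eq:types}
\sum_B\big(s_B+\rho(C^*_B)\big)\ge\gamma T-O(1).
\end{equation}

Next, we claim that every paid bin $B$ that is not exceptional satisfies
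\begin{equation}\label{eq:bins}
s_B+\rho(C^*_B)\le G_B+\big(b-|C^*_B|\big)+\frac b{2q}.
\end{equation}
Let $u$ be the volume of the items of open size in $C_B^*$, and let $z$ be the sum of $\rho$ over them. Then $\rho(C^*_B)-(b-|C^*_B|)\le z-(b-u)/2$. So, it suffices to show that
\[
G_B-s_B\ge z-\frac{b-u}2-\frac b{2q}.
\]

\paragraph{Case 1: $B$ is skipped, or $R=\{x\}$ with $x$ closed.}
Here, $u=z=0$. If $B$ is skipped, then $G_B=s_B=0$. Otherwise, $s_B\le|C_B|$, so $G_B-s_B\ge-w(C_B)\ge-b/2$.

\paragraph{Case 2: $R=\{x\}$ with $x$ open.}
Here, $u\le|C_B|$ and $z\le u\psi(y_x)$. Thus,
\[
G_B-s_B=(2|C_B|-b)\psi(y_x)\ge u\psi(y_x)-(b-u)\psi(y_x)\ge z-(b-u)/2 .
\]

\paragraph{Case 3: $|R|\ge2$.}
Separation implies that $m=\min R\le b/q$. Take the items of open size in $C^*_B$ and add as many copies of $m$ as fit. This is a filling, and its waste $w'$ is at most $\min\{b-u,\,b/q\}$. By the choice of $C_B$,
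\[
G_B-s_B=\sum_{x\in C_B}x(1+\psi(y_x))-b\ \ge\ z-w'\ \ge\ z-\frac{b-u}2-\frac b{2q}.
\]

This proves~\eqref{eq:bins}. Summing it and using~\eqref{eq:types} gives
\[
\sum_BG_B\ge\gamma T-(\OPT-T)-\frac{\OPT}{2q}-O(1).
\]
Hence, the cost is at most $(1-\gamma)T+(1+\frac1{2q})\OPT+O(1)$. The theorem follows because $T\le\OPT$.
\end{proof}

\section{A Real-Valued Version of Grid Scheduling}\label{sec:real}

The additive constant in Theorem~\ref{thm:upper} relies on there being finitely many sizes. In this section, items and bins have arbitrary real sizes in $(0,1]$. This version contains Zhang's problem as a special case. By scaling the sizes in Theorem~\ref{thm:lower}, no deterministic algorithm for the unrestricted real-valued version has competitive ratio below $1+1/\sqrt e$.

\begin{theorem}\label{thm:real}
For every $\varepsilon>0$, there is a deterministic algorithm for real sizes in $(0,1]$ with cost at most $(\frac53+\varepsilon)\OPT+d$, where $d$ depends only on $\varepsilon$.
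\end{theorem}

\begin{proof}
Let $K=2^\kappa\ge\max\{4,8/\varepsilon\}$, for an integer $\kappa$. A size in $(2^{-i-1},2^{-i}]$ has \emph{level} $i$. Sort the $n_i$ items of level $i$ and divide them into at most $K$ consecutive groups of at most $\lceil n_i/K\rceil$ items. The \emph{nominal size} $\hat x$ of an item of size $x$ is the largest size in its group.

Suppose a bin of size $b$ and level $i$ arrives. An item is \emph{tiny} for this bin if its level exceeds $i+\kappa$. Tiny items are smaller than $b/K$, and all other items are larger than $b/(2K)$. Let $R$ be the set of nominal sizes, at most $b$, of the unpacked items. If no unpacked item fits, the bin is skipped. Otherwise, the algorithm follows the first rule that applies and then tops up the bin.
\begin{enumerate}
\item If there are unpacked tiny items, pack them until none fits or none remains. If none remains, the bin is \emph{exceptional}.
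\item If some nominal size in $R$ has fewer than $2K$ unpacked items, pack one of them. The bin is \emph{exceptional}.
\item If $R$ is empty, pack any item that fits.
\item Otherwise, the bin is \emph{regular}. Choose a filling of nominal sizes as Hedging-Packer does, with the level of the bin included in its class.
\end{enumerate}
After the first rule has been passed, $R$ is a subset of the at most $(\kappa+1)K$ nominal sizes of levels $i,\dots,i+\kappa$, and every filling has fewer than $2K$ elements. So, the last rule can be carried out. Moreover, for each level, the numbers of exceptional bins, classes and fillings are bounded in terms of $K$. Since $\sum_i2^{-i}=2$, both the total size of the exceptional bins and the total error from Lemma~\ref{lem:counters} are bounded in terms of $K$.

Define witnesses, $\omega$ and $\chi$ as in the proof of Theorem~\ref{thm:upper}, using these sets $R$. Statement~\eqref{eq:available} holds with $a$ as a nominal size. In the sum~\eqref{eq:sum}, give each item the weight $\chi(\hat x)$ in the algorithm's packing and the weight $\chi(x)$ in $\OPT$. Then the cost of the algorithm is this sum plus
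\[
\Delta=\sum_{\text{items}}\big(\chi(\hat x)-\chi(x)\big).
\]
Skipped and regular bins are analysed as before, since topping up only decreases their terms. A bin packed by the third rule contains an item with $\chi(\hat x)\ge\hat x>b$, and $\omega(C_B^*)=0$ by~\eqref{eq:available}. So, its term is at most $0$ if it is free and at most $4b/3$ if it is paid. A bin packed by the first rule that is not exceptional has weight at least $\frac43(1-1/K)b\ge b$. So, its term is at most $0$ if it is free and at most $(\frac53+\frac4{3K})b$ if it is paid.

It remains to bound $\Delta$. Over the items of level $i$, the differences $\hat x-x$ sum to at most $\lceil n_i/K\rceil2^{-i-1}$. For $0\le\theta<2^{-i}$, the set $\{y:\omega(y)>\theta\}$ is a finite union of intervals $[a,\beta]$ with $\beta>4a/3$. Since $(4/3)^3>2$, at most three of its components have a left endpoint of level $i$. If $\omega(x)\le\theta<\omega(\hat x)$, then one of these endpoints lies in $(x,\hat x]$. For a given endpoint, all such items belong to one group. Integrating over $\theta$ shows that the differences $\omega(\hat x)-\omega(x)$ sum to at most $3\lceil n_i/K\rceil2^{-i}$. Therefore,
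\[
\Delta\le\sum_i3\,(n_i/K+1)\,2^{-i}\le6T/K+6 .
\]
The cost is at most $(\frac53+\frac8K)\OPT$ plus a constant that depends only on $K$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

As $M\to\infty$, the best deterministic competitive ratio for Grid Scheduling lies between $1+1/\sqrt e$ and $\frac53$. We have not determined its exact value. Theorem~\ref{thm:sep} shows that any improvement of the lower bound needs distinct item sizes within a bounded factor of one another. With such sizes, a bin can force substantial waste and still leave the algorithm a choice, as in the example of Section~\ref{sec:fill}. We conjecture that this does not help the adversary, so that the answer is $1+1/\sqrt e$.

We have not tried to optimize running times or additive constants. Hedging-Packer solves a convex quadratic program for each class of bins, and a simpler rule with the same guarantee would be of interest. Proposition~\ref{prop:two} raises the question of which pair of item sizes is hardest. Finally, our adversaries react to the algorithm's choices, so randomized algorithms might do better against an oblivious adversary.

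\end{document}
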